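\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\journal{\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Hb}{\overline{H}}
\newcommand{\Bb}{\overline{B}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Capacity Theorem for Noisy Computations,
in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A noisy computation consists of a function $f$ on sequences and of a random
channel $F$ meant to implement it. Simon defined its capacity as the supremum
of $\Hb(X)-\Hb(f(X)|F(X))$, and supported this definition with a Feinstein
theorem, a joint source-computation coding theorem and a converse. This paper
derives the three results, the last two in corrected form, from one elementary
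lemma on the size of codes. The setting is the original one: finite alphabets,
weakly causal functions, asymptotically mean stationary (AMS) and ergodic
processes. The derivation quotes only the Shannon-McMillan-Breiman theorem.

The coding theorem needs one more inequality: the entropy of the wanted
results, per use of the device, has to be below the information rate between
$f(X)$ and $F(X)$. The converse needs the codewords to be jointly typical with
the outputs, a convention that the original paper adopts informally but leaves
out of its definition of achievability. Counterexamples show that neither
condition can be omitted. With both in place, the direct and converse
conditions differ only in the strictness of the inequalities.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

A device that makes random errors can still deliver correct results if
redundancy is added, either to its components, as in \cite{VonNeumann56}, or to
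the data it processes. For the second kind of redundancy, Elias \cite{Elias58}
asked whether a positive coding rate is compatible with a vanishing error
probability, as it is in communication.

The first answers were negative. When operands are encoded separately and
processed bit by bit, and the decoder is suitably restricted, the rate tends to
zero for operations such as AND
\cite{Elias58,PetersonRabin59,Winograd62,Ahlswede84}. Positive answers were
given in \cite{WinogradCowan63} for decomposable modules, which behave like an
exact function followed by a channel, and in \cite{NazerGastpar07} for
computation over multiple access channels.

Simon considered general devices with jointly encoded operands, first without
memory \cite{Simon10} and then in the AMS and ergodic setting
\cite{Simon11,Simon16}. For an input source $X$, let $Y=f(X)$ be the expected
output and $Z=F(X)$ the noisy one. Put $h_X=\Hb(X|Y)$ and
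$I_X=\overline I(Y;Z)$. His capacity is
$$
C_f(F)=\sup_X\,(h_X+I_X).
$$
It is justified in \cite{Simon16} by three statements. Proposition~1 there
provides Feinstein codes at every input rate below $h_X+I_X$. Proposition~2
asserts that these codes can compute a function $g$ of another source $X'$ at
every encoding rate $R<C_f(F)$. Proposition~3 excludes the rates $R>C_f(F)$.

The proof of the direct part in \cite{Simon16} uses a Feinstein lemma for
Radon-Nikodym derivatives, two lemmas on maximal families, the ergodic theorem
for information densities, and a conditional equipartition property by which
the code is trimmed afterwards. The converse is a separate argument, with an
auxiliary source and the data processing and Fano inequalities. The proof in
\cite{Simon11} is shorter, but it quotes Feinstein's theorem and then treats
$X\to Y\to Z$ as a cascade, which amounts to assuming decomposability.

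The present paper replaces these steps with one estimate. Every decoding set of
a typical code occupies a fraction about $e^{-nI_X}$ of the output probability.
These fractions add up to at most one, which gives the converse. For a largest
code they add up to at least a constant, which gives the direct part. Atypical
inputs, atypical outputs and occupied outputs are gathered in a single event,
so that one use of Markov's inequality produces input sets which need no
trimming. The maximal code method is due to Feinstein \cite{Feinstein54} and the
packing of decoding sets to Wolfowitz \cite{Wolfowitz57}; see
\cite{CsiszarKorner11} for their joint use on memoryless channels. The
application of maximality to inverse images of $f$, with the product
$\epsilon\lambda$ as threshold, comes from \cite{Simon16}.

Proposition~1 of \cite{Simon16} is obtained exactly as stated.
Propositions~2 and~3 are false as printed, and are proved with the following
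corrections.
\begin{itemize}
\item The coding theorem is proved under the additional condition
$\theta R<I_X$, where $\theta=\Hb(g(X'))/\Hb(X')$. The non-strict form of this
inequality is shown to be necessary.
\item The converse is proved for codes which are typical for an AMS and ergodic
source. Typicality is assumed in the discussion of
\cite[Sections~5 and~7.1]{Simon16}, but it is missing from the formal
definition in \cite[Section~7.2]{Simon16}.
\end{itemize}

Part~\ref{PartPrelim} fixes the notation: Section~\ref{SecSources} for sources
and Section~\ref{SecModel} for noisy computations. Part~\ref{PartCoding}
contains the results. Section~\ref{SecCodes} proves the lemma and deduces the
Feinstein theorem with its converse. Section~\ref{SecReliable} obtains the
source-computation coding theorem and its converse by counting.
Section~\ref{SecExamples}, on which the proofs do not depend, gives the two
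counterexamples.

\part{Preliminaries: sources and noisy computations}\label{PartPrelim}

\section{Sources and typical words}\label{SecSources}

All alphabets are finite and logarithms are natural. A source is a one-sided
process $W=(W_0,W_1,\dots)$, and $W^n=(W_0,\dots,W_{n-1})$. Let $\sigma$ be the
shift. The source is \emph{AMS} if $\frac1n\sum_{t<n}P(\sigma^tW\in G)$
converges for every measurable set $G$. It is \emph{ergodic} if every
shift-invariant measurable set has probability $0$ or $1$. Both properties pass
from a pair of processes to each component. The letter $p$ denotes the
probability of a word under the process to which the word refers.

\begin{theorem}[Shannon-McMillan-Breiman theorem for AMS sources
\cite{GrayKieffer80,Gray11}]\label{ThmSMB}
If $W$ is AMS and ergodic, then $H(W^n)/n$ has a limit $\Hb(W)$, and
$-\frac1n\ln p(W^n)\to\Hb(W)$ almost surely.
\end{theorem}

A word $w$ of length $n$ is \emph{$\delta$-typical} if
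$$
e^{-n(\Hb(W)+\delta)}<p(w)<e^{-n(\Hb(W)-\delta)}.
$$
By Theorem~\ref{ThmSMB}, $W^n$ is $\delta$-typical with probability tending to
one. By summation, every set $G$ of $\delta$-typical words of length $n$
satisfies
\begin{equation}\label{EqCount}
P(W^n\in G)\,e^{n(\Hb(W)-\delta)}\le |G|\le e^{n(\Hb(W)+\delta)} .
\end{equation}

\section{Noisy computations and typical input capacity}\label{SecModel}

The definitions of this section are those of \cite{Simon16}. A measurable map
$f:A^{\mathbb N}\to B^{\mathbb N}$ is \emph{weakly causal} if, for every large
$n$, the first $n$ letters of its value are a function $f^n$ of the first $n$
letters of its argument. Only such lengths are used below. A channel $F$ is a
probability kernel from $A^{\mathbb N}$ to $C^{\mathbb N}$. The pair $(f,F)$ is
a \emph{noisy computation}. A source $X$ on $A$ produces the expected output
$Y=f(X)$ and, through $F$, the noisy output $Z$.

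The computation is \emph{AMS and ergodic} if $(X,Y)$, $(X,Z)$ and $(Y,Z)$ are
AMS whenever $X$ is AMS, and are also ergodic whenever $X$ is also ergodic.
Throughout the paper, $f$ is weakly causal, the computation is AMS and ergodic,
and $X$ ranges over AMS and ergodic sources unless otherwise stated. Put
$$
h_X=\Hb(X)-\Hb(Y),\qquad I_X=\Hb(Y)+\Hb(Z)-\Hb(Y,Z).
$$
Both numbers are nonnegative.

\begin{definition}
The \emph{typical input rate} of $X$ and the \emph{typical input capacity} are
$$
\Bb_X=h_X+I_X=\Hb(X)-\Hb(Y|Z),\qquad C_f(F)=\sup_X\Bb_X .
$$
\end{definition}

All probabilities of words are taken under the joint law of $(X^n,Y^n,Z^n)$.
The symbols $P(\cdot|x)$ and $P(\cdot|y)$ denote conditioning on $X^n=x$ and on
$Y^n=y$, and only words $x,y$ of positive probability are considered. A subset
of $A^n$ or $C^n$ also stands for the event that $X^n$ or $Z^n$ belongs to it.
Thus $P(\Gamma|x)$, for $\Gamma\subset C^n$, is the induced channel by which
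errors are measured in \cite{Simon16}.

\part{Coding theorems for a noisy computation}\label{PartCoding}

\section{Feinstein theorem for noisy computations and its converse}
\label{SecCodes}

\subsection{Typical Feinstein codes}

\begin{definition}[\cite{Simon16}]
An \emph{$[M,n,\epsilon,\lambda]$-Feinstein code} for $X$ is a family of $M$
triples $(y_i,A_i,\Gamma_i)$, with $y_i\in B^n$, $A_i\subset(f^n)^{-1}(y_i)$
and pairwise disjoint sets $\Gamma_i\subset C^n$, such that
$$
P(A_i|y_i)>1-\lambda,\qquad
P(\Gamma_i^c|x)\le\epsilon\quad\text{for all }x\in A_i .
$$
\end{definition}

The empty family is allowed. A code remains a code when $\epsilon$ or $\lambda$
is increased, so only small values matter. From now on
$0<\epsilon,\lambda\le\frac18$. Then
\begin{equation}\label{EqThreeQuarters}
P(\Gamma_i|y_i)>(1-\epsilon)(1-\lambda)>\tfrac34 .
\end{equation}
Since the $\Gamma_i$ are disjoint, this implies that the $y_i$ are distinct.

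Fix $\delta>0$, and let
\begin{align*}
S&=\{x\in A^n:\ x\text{ and }f^n(x)\text{ are $\delta$-typical}\},\\
T_y&=\{z\in C^n:\ y,\ z\text{ and }(y,z)\text{ are $\delta$-typical}\}.
\end{align*}
Theorem~\ref{ThmSMB}, applied to $X$, $Y$, $Z$ and $(Y,Z)$, gives
$$
\eta_n:=P(X^n\notin S\ \text{ or }\ Z^n\notin T_{Y^n})\longrightarrow0 .
$$

\begin{definition}\label{DefTypicalCode}
A Feinstein code is \emph{$\delta$-typical} if $A_i\subset S$ and
$P(T_{y_i}|y_i)\ge\frac12$ for every $i$.
\end{definition}

This is a constraint on the inputs only. The convention of
\cite[Section~5]{Simon16} is stricter: inputs are typical, and only jointly
typical outputs are decoded. In the present notation it reads $A_i\subset S$
and $\Gamma_i\subset T_{y_i}$, which implies Definition~\ref{DefTypicalCode} by
\eqref{EqThreeQuarters}. The next proof constructs codes of this stricter kind,
and bounds the size of all $\delta$-typical codes.

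\subsection{The size of a largest code}

\begin{lemma}\label{LemSize}
The largest size $M^*$ of a $\delta$-typical $[M,n,\epsilon,\lambda]$-Feinstein
code for $X$ satisfies
$$
(\epsilon\lambda-\eta_n)\,e^{n(I_X-3\delta)}\le M^*\le 4\,e^{n(I_X+3\delta)} .
$$
\end{lemma}

\begin{proof}
For $z\in T_y$, the ratio $p(z)/p(z|y)=p(y)p(z)/p(y,z)$ lies between
$e^{-n(I_X+3\delta)}$ and $e^{-n(I_X-3\delta)}$. Hence, for every
$D\subset T_y$,
\begin{equation}\label{EqVolume}
P(D|y)\,e^{-n(I_X+3\delta)}\le P(Z^n\in D)\le e^{-n(I_X-3\delta)} .
\end{equation}

\emph{Upper bound.} In a $\delta$-typical code the sets
$D_i=\Gamma_i\cap T_{y_i}$ are disjoint, and $P(D_i|y_i)\ge\frac14$ by
\eqref{EqThreeQuarters}. Summing \eqref{EqVolume} over $i$ gives
$\frac M4e^{-n(I_X+3\delta)}\le1$.

\emph{Lower bound.} Among the codes with $A_i\subset S$ and
$\Gamma_i\subset T_{y_i}$ for all $i$, take one of largest size $M$. It is
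$\delta$-typical, so $M\le M^*$. Put $\Gamma=\bigcup_i\Gamma_i$ and consider
the event
$$
E=\{X^n\notin S\ \text{ or }\ Z^n\notin T_{Y^n}\setminus\Gamma\}.
$$
By \eqref{EqVolume}, $P(E)\le\eta_n+Me^{-n(I_X-3\delta)}$. It is therefore
enough to show that $P(E)\ge\epsilon\lambda$.

If not, some $y$ has $P(E|y)<\epsilon\lambda$. Let
$$
A_0=\{x\in(f^n)^{-1}(y):\ P(E|x)\le\epsilon\}.
$$
As $Y^n$ is a function of $X^n$, one has $P(E|y)=\sum_xp(x|y)P(E|x)$, and
Markov's inequality gives $P(A_0|y)>1-\lambda$. Moreover $A_0\subset S$,
because $P(E|x)=1$ outside $S$. Every $x\in A_0$ sends the output into
$T_y\setminus\Gamma$ with probability at least $1-\epsilon$. So the triple
$(y,A_0,T_y\setminus\Gamma)$ can be added to the code, which contradicts the
choice of $M$.
\end{proof}

\begin{proposition}[Feinstein theorem and converse]\label{PropFeinstein}
Let $X$ be AMS and ergodic, $0<3\delta<|R-\Bb_X|$ and
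$0<\epsilon,\lambda\le\frac18$. For all large $n$, a $\delta$-typical
$[\lfloor e^{n(R-h_X)}\rfloor,n,\epsilon,\lambda]$-Feinstein code for $X$
exists if $R<\Bb_X$, and does not exist if $R>\Bb_X$.
\end{proposition}

\begin{proof}
Triples can be deleted from a code, so such a code exists exactly when
$\lfloor e^{n(R-h_X)}\rfloor\le M^*$. In the first case
$R-h_X<I_X-3\delta$, and in the second $R-h_X>I_X+3\delta>0$.
Lemma~\ref{LemSize} and $\eta_n\to0$ give both conclusions.
\end{proof}

The first half contains Proposition~1 of \cite{Simon16}. Together, the two
halves say that $C_f(F)$ is the least upper bound of the input rates of typical
Feinstein codes.

\section{Reliable computation with a noisy device}\label{SecReliable}

\subsection{Encoding and decoding}

Let $X'$ be an AMS and ergodic source on $A'$ with $\Hb(X')>0$. Let $g$ be a
weakly causal function such that $g(X')$ is AMS and ergodic. The task is to
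obtain $g^k(X'^k)$ from $n$ uses of the device. For a rate $R>0$, put
$$
k=\left\lfloor\frac{nR}{\Hb(X')}\right\rfloor,\qquad
\theta=\frac{\Hb(g(X'))}{\Hb(X')}\in[0,1].
$$
Let $S'$ be the set of words $u\in A'^k$ such that $u$ and $g^k(u)$ are
$\delta$-typical. Its probability tends to one. A nonempty set of the form
$S'\cap(g^k)^{-1}(v)$ is called a \emph{class}.

\begin{definition}
An \emph{encoding-decoding} on a Feinstein code is a pair of maps
$\mathcal U:S'\to\bigcup_iA_i$ and
$\mathcal V:\{y_1,\dots,y_M\}\to g^k(S')$ such that
$$
\mathcal V(f^n(\mathcal U(u)))=g^k(u)\quad\text{for all }u\in S' .
$$
The encoding is \emph{injective} if $\mathcal U$ is. The decoding is
\emph{injective} if $f^n\circ\mathcal U$ is constant on each class.
\end{definition}

The decoder answers $\mathcal V(y_i)$ when the output falls in $\Gamma_i$. For
each $u\in S'$ it is wrong with probability at most $\epsilon$.

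\begin{definition}\label{DefAchievable}
The rate $R$ is \emph{achievable through} the AMS and ergodic source $X$ if,
for all small enough $\delta,\epsilon,\lambda>0$ and for infinitely many $n$,
there is an encoding-decoding on some $\delta$-typical
$[M,n,\epsilon,\lambda]$-Feinstein code for $X$ with
$M\ge\lfloor e^{n(R-h_X)}\rfloor$. It is \emph{achievable} if it is achievable
through some such source.
\end{definition}

This is the definition of \cite[Section~7.2]{Simon16}, with three working
conventions of that paper written into it. First, the source $X$ is AMS and
ergodic and the code is typical. Second, a source word is encoded when both it
and its image are typical, since the decoder returns only typical results.
Third, $M$ may exceed $\lfloor e^{n(R-h_X)}\rfloor$, as it does in the proof of
Proposition~2 there. Rounding $k$ makes it unnecessary to assume that
$R/\Hb(X')$ is rational.

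Only four cardinalities matter. Put $c=4+R/\Hb(X')$, and write
$a\approx e^{nr}$ if $e^{n(r-c\delta)}\le a\le e^{n(r+c\delta)}$ for all large
$n$. Then, uniformly over $\delta$-typical codes and over $i$,
\begin{equation}\label{EqSizes}
|S'|\approx e^{nR},\quad |g^k(S')|\approx e^{n\theta R},\quad
M^*\approx e^{nI_X},\quad |A_i|\approx e^{nh_X}.
\end{equation}
The first two follow from \eqref{EqCount}, as both sets have probability
tending to one. The third is Lemma~\ref{LemSize}. For the fourth, the numbers
$p(x|y_i)=p(x)/p(y_i)$, $x\in A_i$, lie between $e^{-n(h_X+2\delta)}$ and
$e^{-n(h_X-2\delta)}$, and their sum lies between $\frac78$ and $1$.

\subsection{Achievable encoding rates}

\begin{proposition}[Coding theorem]\label{PropDirect}
Let $X$ be AMS and ergodic, and let $R>0$ satisfy
$$
R<\Bb_X\qquad\text{and}\qquad\theta R<I_X .
$$
Then $R$ is achievable through $X$ with an injective encoding, and all large
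lengths $n$ can be used. If also $(1-\theta)R<h_X$, the encoding and the
decoding can both be injective.
\end{proposition}

\begin{proof}
Let $3c\delta<\min(\Bb_X-R,\ I_X-\theta R)$ and let $n$ be large. Take a
$\delta$-typical code of size $M^*$. By Proposition~\ref{PropFeinstein},
$M^*\ge\lfloor e^{n(R-h_X)}\rfloor$. Put $L=\min_i|A_i|$, and cut each class
into pieces of $L$ words and at most one smaller piece. By \eqref{EqSizes}, the
number of pieces is at most
\begin{equation}\label{EqPieces}
\frac{|S'|}{L}+|g^k(S')|
\le e^{n(R-h_X+2c\delta)}+e^{n(\theta R+c\delta)}
\le e^{n(I_X-c\delta)}\le M^* .
\end{equation}
Give each piece its own index $i$. Let $\mathcal U$ inject the piece into
$A_i$, and let $\mathcal V(y_i)$ be the value of $g^k$ on the piece. On the
unused $y_i$, define $\mathcal V$ arbitrarily. This proves the first assertion.

For the second, take also $3c\delta<h_X-(1-\theta)R$. Each word $u$ of the
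class with image $v$ has
$p(u|v)=p(u)/p(v)\ge e^{-k((1-\theta)\Hb(X')+2\delta)}$. So a class has at most
$e^{n((1-\theta)R+2c\delta)}\le L$ words, and forms a single piece.
\end{proof}

{\bf Remark:} if $h_X\le(1-\theta)R$, the condition $\theta R<I_X$ follows from
$R<\Bb_X$, and no hypothesis is added to those of \cite{Simon16}. This is the
range in which the count made there is valid. That count uses the bound
$a+1\le ae^{k\epsilon'''}$, where $a$ is the ratio of the size of a class to
that of an input set and $\epsilon'''>0$ is arbitrarily small. When
$h_X>(1-\theta)R$, the ratio $a$ is exponentially small and the bound fails.
The term lost is $|g^k(S')|$ in \eqref{EqPieces}.

\subsection{The converse}

\begin{proposition}[Converse]\label{PropConverse}
If $R$ is achievable through $X$ in the sense of
Definition~\ref{DefAchievable}, then
$$
R\le\Bb_X\qquad\text{and}\qquad\theta R\le I_X .
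$$
In particular, no rate above $C_f(F)$ is achievable. If $R$ is achievable
through $X$ with injective encoding and decoding, then also
$(1-\theta)R\le h_X$.
\end{proposition}

\begin{proof}
Proposition~\ref{PropFeinstein} gives $R\le\Bb_X$. The map $\mathcal V$ is
onto, so $|g^k(S')|\le M^*$, and \eqref{EqSizes} gives
$\theta R\le I_X+2c\delta$. With injective encoding and decoding, each class is
injected into a single $A_i$. Then $|S'|\le|g^k(S')|\max_i|A_i|$, and
\eqref{EqSizes} gives $R\le\theta R+h_X+3c\delta$. It remains to let $\delta$
tend to $0$.
\end{proof}

\begin{corollary}\label{CorThreshold}
Let $\theta>0$. In the sense of Definition~\ref{DefAchievable}, all positive
rates below
$$
\sup_X\ \min\left(\Bb_X,\ \frac{I_X}{\theta}\right)
$$
are achievable, and no rate above this number is. If $0<\theta<1$ and both the
encoding and the decoding must be injective, the same holds for
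$$
\sup_X\ \min\left(\frac{h_X}{1-\theta},\ \frac{I_X}{\theta}\right).
$$
\end{corollary}

\begin{proof}
Combine Propositions~\ref{PropDirect} and~\ref{PropConverse}. For the second
formula, note that $(1-\theta)R<h_X$ and $\theta R<I_X$ add up to $R<\Bb_X$.
\end{proof}

Thus, for $\theta>0$ and typical codes, the added hypothesis loses no true
instance of the original coding theorem. Whenever all positive rates below
$C_f(F)$ are achievable, the first supremum equals $C_f(F)$, and
Proposition~\ref{PropDirect} yields every one of them.

\section{Examples: necessity of the two corrections}\label{SecExamples}

The examples use two further standard facts. First, almost every sequence of an
AMS source has limiting letter frequencies \cite[Theorem~1]{GrayKieffer80}.
Second, let $X$ be AMS and let $N$ be i.i.d.\ and independent of $X$. Then
$(X,N)$ is AMS, and it is ergodic if $X$ is. Indeed its stationary mean is the
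product of that of $X$ with the law of $N$, and the product of an ergodic
system and a mixing one is ergodic. Letter-by-letter functions of $(X,N)$
inherit both properties.

\subsection{A rate below capacity need not be achievable}

Let $A=A'=\{0,1\}^2$. Let $f=g$ add the two bits of each letter modulo $2$, and
let $X'$ be i.i.d.\ and uniform, so that $\theta=\frac12$. Suppose that $F$
always outputs the zero sequence. Then $I_X=0$ and $h_X\le\ln2$, with equality
for the uniform source. Hence $C_f(F)=\ln2$, and both assertions of
\cite[Proposition~2]{Simon16} promise every positive rate below $\ln2$.

However, every decoding set of a Feinstein code must contain the zero word.
So $M\le1$, whatever the source and whether or not the code is typical. All
words of $A'^k$ are typical, as are their images, and $g^k$ takes $2^k$ values
on them. No encoding-decoding exists for any $k\ge1$.

The gap also occurs for useful devices. Let $F$ be $f$ followed by a binary
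symmetric channel of capacity $\kappa\in(0,\ln2)$. The uniform source maximizes
both $h_X$ and $I_X$, so $C_f(F)=\ln2+\kappa$. The threshold given by
Corollary~\ref{CorThreshold} is only $2\kappa$.

\subsection{The converse needs joint typicality}\label{SubsecJoint}

Let $A=B=C=\{0,1\}$ and let $f$ be the identity. For $m\ge1$, let $J_m$ be the
set of times $t$ with $m!\le t<(m+1)!$. Let $K$ be the set of sequences which
equal $0$ on $J_m$ for $m\equiv0$, and $1$ on $J_m$ for $m\equiv1\pmod3$. The
other letters are free. No member of $K$ has a limiting frequency of ones.

Let $\tau$ be the least $t$ such that $X^t$ is not a prefix of a member of $K$.
The device outputs $Z_t=X_t$ for $t<\tau$ and $Z_t=N_t$ for $t\ge\tau$, where
the $N_t$ are fair bits, independent of each other and of $X$.

For every AMS source, $\tau$ is almost surely finite. The laws of
$\sigma^t(X,Z)$ and $\sigma^t(X,N)$ differ on any set by at most $P(\tau>t)$,
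which tends to $0$. So the computation is AMS and ergodic. Moreover
$$
H(Z^n|X^n)=\mathbb E[\max(n-\tau,0)]\,\ln2=n\ln2-o(n).
$$
Hence $I_X=h_X=0$ for every AMS and ergodic $X$, and $C_f(F)=0$.

Now let $X$ and $X'$ be i.i.d.\ fair bits and let $g$ be the identity. Whether
$Z_t$ is $X_t$ or $N_t$ depends only on $X^t$, so $Z$ also consists of i.i.d.\
fair bits. Every word is thus typical for each of $X$, $Y$ and $Z$ taken
separately. For $n=(m+1)!$ with $m\equiv2\pmod3$, the members of $K$ have at
least $2^{n-m!}$ distinct prefixes $x$ of length $n$, and the device reproduces
each without error. The triples $(x,\{x\},\{x\})$ form a Feinstein code for all
$\epsilon$ and $\lambda$.

If $0<R<\ln2$ and $m$ is large, one can keep exactly
$\lfloor e^{nR}\rfloor$ of these triples and encode all $2^k$ source words
injectively. When $R/\ln2$ is rational, one even has $k\ln2=nR$ for large $m$.
These rates meet the formal definition of \cite[Section~7.2]{Simon16}, although
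they exceed $C_f(F)$. The only requirement of Definition~\ref{DefAchievable}
that fails is $P(T_{y_i}|y_i)\ge\frac12$, which therefore cannot be removed.

\section{Further work}

Propositions~\ref{PropDirect} and~\ref{PropConverse} do not decide the cases of
equality, among them the case $\theta=I_X=0$. It would also be useful to know
which conditions on the memory of a device exclude the behavior of
Section~\ref{SubsecJoint}, so that the converse holds for all injective
encodings.

\begin{thebibliography}{99}

\bibitem{Ahlswede84}
R.~Ahlswede, Improvements of Winograd's result on computation in the presence
of noise, IEEE Trans. Inform. Theory 30 (6), 1984.

\bibitem{CsiszarKorner11}
I.~Csisz\'ar, J.~K\"orner, Information Theory: Coding Theorems for Discrete
Memoryless Systems, 2nd ed., Cambridge University Press, 2011.

\bibitem{Elias58}
P.~Elias, Computation in the presence of noise, IBM J. Res. Develop. 2, 1958.

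\bibitem{Feinstein54}
A.~Feinstein, A new basic theorem of information theory, IRE Trans. Inform.
Theory 4 (1954) 2--22.

\bibitem{Gray11}
R.~M.~Gray, Entropy and Information Theory, 2nd ed., Springer, 2011.

\bibitem{GrayKieffer80}
R.~M.~Gray, J.~C.~Kieffer, Asymptotically mean stationary measures, Ann.
Probab. 8 (1980) 962--973.

\bibitem{NazerGastpar07}
B.~Nazer, M.~Gastpar, Computation over multiple-access channels, IEEE Trans.
Inform. Theory 53 (10), 2007.

\bibitem{PetersonRabin59}
W.~W.~Peterson, M.~O.~Rabin, On codes for checking logical operations, IBM J.
Res. Develop. 3, 1959.

\bibitem{Simon10}
F.~Simon, Capacity of a noisy function, IEEE Information Theory Workshop,
Dublin, 2010.

\bibitem{Simon11}
F.~Simon, On the capacity of noisy computations, IEEE Information Theory
Workshop, 2011; arXiv:1105.3068.

\bibitem{Simon16}
F.~Simon, On the capacity of noisy computations, arXiv:1603.06798, 2016.

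\bibitem{VonNeumann56}
J.~von Neumann, Probabilistic logics and the synthesis of reliable organisms
from unreliable components, in: Automata Studies, Princeton University Press,
1956.

\bibitem{Winograd62}
S.~Winograd, Coding for logical operations, IBM J. Res. Develop. 6, 1962.

\bibitem{WinogradCowan63}
S.~Winograd, J.~D.~Cowan, Reliable Computation in the Presence of Noise, MIT
Press, 1963.

\bibitem{Wolfowitz57}
J.~Wolfowitz, The coding of messages subject to chance errors, Illinois J.
Math. 1 (1957) 591--606.

\end{thebibliography}

\end{document}
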